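# Convergence of the Oja Eigenvector Process from an Arbitrary Initial Vector and Application to Streaming PCA and Related Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the initial vectors from which the Oja process converges almost surely to the leading eigenvector, with no excitation assumption and no random initialization. The observed matrices may be i.i.d., or analytic functions of running empirical moments, or may combine such moments with the current observation. In each case the process fails only if it starts in a subspace that is orthogonal to the leading eigenvector and invariant under all the matrices of the model. In the third case we assume distinct eigenvalues and regular steps, and finitely many gains $a$ must be excluded for steps $a/n$. For general adapted matrices, we prove convergence when the noise reaches the leading eigenvector through a chain of $d$ links and the mean bias is $o(a_n^{d/2})$. A bias $O(a_n^{d/2})$ can trap the process. These results correct and extend a theorem of Monnez and Skiredj. We apply them to streaming PCA with an expectation and a metric estimated online, for data that may be discrete or unbounded.

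AMS 2020 subject classifications: Primary 62L20; Secondary 62H25, 60B20.

Keywords: Avoidance of Traps, Data Stream, Eigenvectors, Principal Component Analysis, Stochastic Approximation.

## 1. Introduction

When observations arrive one after another and cannot be kept, a principal component analysis (PCA) has to be carried out recursively. Every eigenvector is an equilibrium of the usual recursion. The hard part of a convergence proof is to show that the estimate does not settle on a wrong one, called a trap.

Our notation is as follows. The space $\mathbb R^p$, $p\ge2$, carries the inner product $\langle x,y\rangle=x^\top Qy$ of a positive definite matrix $Q$. Norms and orthogonality refer to it, and $Q$-symmetric means self-adjoint. We write $[A,A']=AA'-A'A$, and $X_n\to\pm V$ means that $X_n$ converges to $V$ or to $-V$. Let $(T_n)$ be a filtration, $X_1$ a $T_1$-measurable unit vector and $B_n$ a $T_{n+1}$-measurable matrix. For deterministic steps $a_n>0$, put $t_n=\sum_{k<n}a_k$. The Oja process [16] is

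$$X_{n+1}=\frac{(I+a_nB_n)X_n}{\|(I+a_nB_n)X_n\|}.\tag{1}$$

Its target is the leading unit eigenvector $V_1$ of a $Q$-symmetric matrix $B$, of which the $B_n$ are noisy observations.

The results known to us exclude traps in one of two ways. The first requires the noise to excite an unstable direction at each trap, as in Pemantle [17], Brandière and Duflo [1], Duflo [2] and Raimond and Tarrès [19]. The second draws the initial point at random. This is done in the finite-sample analyses [5, 8, 9, 11], and the recent excitation-free theory of Qiu et al. [18] likewise discards a null set of initial points.

Monnez and Skiredj [15] use both approaches for dependent matrices; see also Monnez [14] for correlated matrices and an estimated metric $Q$. Part (ii) of [15, Theorem 1] gives $X_n\to\pm V_1$ almost surely (a.s.) if $\sum a_n\|B_n-B\|<\infty$ and $X_1$ is drawn independently from a density. Part (i) asserts the same without a density, if the $B_n$ are bounded, $\sum a_nE\|E[B_n|T_n]-B\|<\infty$, and

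$$\liminf E[\langle B_nX_n,V_1\rangle^2\mid T_n]>0\quad\text{a.s. on }\{X_n\not\to\pm V_1\}.\tag{2}$$

That last assertion needs a further hypothesis. Let $\xi_n$ be independent uniform signs with running means $\bar\xi_n$, where $\bar\xi_0=0$, and take

$$a_n=\frac1n,\qquad B=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad B_n=\begin{pmatrix}1&\xi_n-2\bar\xi_{n-1}\\0&0\end{pmatrix},\qquad X_1=\begin{pmatrix}0\\1\end{pmatrix}.\tag{3}$$

By induction, $X_{n+1}$ is proportional to $(\bar\xi_n,1)^\top$. All the hypotheses hold, and the conditional expectation in (2) equals 1. Yet $X_n$ converges a.s. to the wrong eigenvector. The gap is in Step 4 of the proof in [15], where a lemma on centered noise is applied to a term that contains the bias.

Nor is (2) necessary. If $p=3$ and $B_n=Z_nZ_n^\top$, where $Z_n$ lies in one of the planes spanned by the eigenvectors $(V_1,V_3)$ or $(V_2,V_3)$, then $\langle B_nV_2,V_1\rangle=0$. We shall see that the process can still escape from $V_2$ by way of $V_3$.

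Theorem 1 below replaces both (2) and the random start by one necessary and sufficient condition. It covers both types of algorithm in [15], which use either a mini-batch or all past observations. Theorem 2 treats general adapted matrices: it allows indirect excitation and gives the sharp order of admissible mean bias. Section 2 states these results, Section 3 applies them to PCA, Section 4 concludes and Section 5 contains the proofs.

The role of invariant subspaces goes back to Furstenberg and Kifer [3] and Hennion [6], for i.i.d. products. Gorodetski and Kleptsyn [4] treat independent factors whose laws range over a compact nondegenerate family, whereas our factors are dependent and tend to the identity. From this theory we borrow the device of a subspace of extremal dimension. We combine it with permutations of the data, in the spirit of Hewitt and Savage [7]. The proof of Theorem 2 uses Khasminskii's representation of a growth rate as an average over the sphere [10].

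## 2. Theorems of almost sure convergence

### 2.1. Estimation of the leading eigenvector

The following assumptions will be used.

(H1a) $B$ is $Q$-symmetric, with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_p$ and orthonormal eigenvectors $V_1,\dots,V_p$.

(H1b) These eigenvalues are all distinct.

(H2) Each matrix $I+a_nB_n$ is a.s. invertible.

(H3a) $\sum a_n=\infty$ and $\sum a_n^2<\infty$.

(H3a') $\sum a_n=\infty$ and $a_n\to0$.

(H3b) $(a_n)$ is non-increasing and $1/a_{n+1}-1/a_n\to\kappa<\infty$.

For $a_n=a/n^\alpha$ with $\frac12<\alpha\le1$, H3a and H3b hold, with $\kappa=0$ if $\alpha<1$ and $\kappa=1/a$ if $\alpha=1$.

We first consider matrices computed from a data stream.

(H4a) The vectors $Y_n\in\mathbb R^{p'}$ are i.i.d. and independent of $T_1$, and $T_n=\sigma(T_1,Y_1,\dots,Y_{n-1})$. Their law $\nu$ has mean $\theta_*$ and is not carried by an affine hyperplane.

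(H4b) $\Theta$ is a connected open neighborhood of $\theta_*$. The matrix function $F(\theta,y)$ is real analytic on $\Theta\times\mathbb R^{p'}$ and affine in $y$, and $B=F(\theta_*,\theta_*)$.

The hyperplane condition costs nothing, since one can work in the affine hull of the support. Let $\bar Y_n$ be the running mean, with $\bar Y_0$ fixed arbitrarily. We put $F=0$ for $\theta\notin\Theta$, so that no update is made there. Define

$$K=\text{the largest subspace of }V_1^\perp\text{ that is invariant under all the matrices }F(\theta,y).$$

**Theorem 1.** *Suppose H1a, H2 and H4a,b hold, together with one of the following:*

(i) *$F$ does not depend on $\theta\in\Theta=\mathbb R^{p'}$, $B_n=F(Y_n)$, $E\|Y_1\|^2<\infty$ and H3a holds;*

(ii) *$F$ does not depend on $y$, $B_n=F(\bar Y_n)$ and H3a' holds;*

(iii) *$B_n=F(\bar Y_{n-1},Y_n)$, $E\|Y_1\|^2<\infty$, H1b and H3a,b hold, and $\kappa\notin\mathcal E$. Here $\mathcal E\subset(0,\infty)$ is a set of fewer than $2^{p-1}$ points, determined by $F$ and $\theta_*$.*

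*Then, almost surely, $X_n\to\pm V_1$ if and only if $X_1\notin K$.*

The $B_n$ need not be bounded or symmetric. Every square-integrable i.i.d. sequence has the form in (i). Case (iii) has no exception when $a_n=a/n^\alpha$ with $\frac12<\alpha<1$. The set $\mathcal E$ is defined by equation (9) below. It cannot be omitted, since $K=\{0\}$ in example (3).

We now drop the data stream model.

(H5) $B_n=B+N_n+R_n$, where $N_n$ is $T_{n+1}$-measurable and, a.s.,
$$E[N_n|T_n]=0,\qquad \sup_nE[\|N_n\|^2|T_n]<\infty,\qquad \sum_{k:\,t_n\le t_k\le t_n+1}a_k\|R_k\|\to0.$$

(H6a) $\|N_n\|\le b$ for a constant $b$. There is an orthogonal decomposition $\mathbb R^p=U_0\oplus\dots\oplus U_d$ into $B$-invariant subspaces, with $U_0=\mathbb RV_1$, whose projections $P_k$ satisfy $P_jN_nP_k=0$ for $j\le k-2$.

(H6b) For $1\le k\le d$ there is a subspace $L_k\subset U_k$, containing no eigenvector of $B$, such that a.s.
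$$\liminf E[\|P_{k-1}N_nx\|^2\mid T_n]>0\quad\text{for all }x\in U_k\setminus L_k.$$

(H7) $\liminf_n t_n^{-1}\sum_{k<n}a_k^{1-d/2}\|R_k\|=0$ a.s.

Assumption H5 holds in both parts of [15, Theorem 1]. Assumptions H6a,b say that the noise passes along the chain $U_d\to\dots\to U_0$. By Fatou's lemma, H7 holds if $E\|R_n\|=o(a_n^{d/2})$. For $d=1$ it also follows, by the Cauchy–Schwarz inequality, from the condition $\sum\|R_n\|^2<\infty$ used in [1, 19].

**Theorem 2.**

(i) *Suppose H1a, H2, H3a,b, H5, H6a,b and H7 hold. Then $X_n\to\pm V_1$ a.s., for every $X_1$. If $d=1$ and $R_n=E[B_n|T_n]-B$, then H6b may be replaced by (2).*

(ii) *For every $d\ge1$ and all steps satisfying H3a,b, statement (i) becomes false if H7 is replaced by $E\|R_n\|=O(a_n^{d/2})$, even for bounded $B_n$.*

The chain condition is again a condition on invariant subspaces. Suppose that $N_n$ is bounded, lies in a fixed linear space $\mathcal D$ of matrices, and has a conditional covariance that is uniformly positive definite on $\mathcal D$. Then H6a,b hold with some $d\le p-1$ whenever no nonzero subspace of $V_1^\perp$ is invariant under $B$ and $\mathcal D$ (see the remark in Section 5). When $R_n=0$, this condition is plainly necessary for convergence from every start.

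### 2.2. Joint estimation of several eigenvectors

Let $r\le p$ and let $(X_1^1,\dots,X_1^r)$ be a $T_1$-measurable orthonormal frame. Define $(X_{n+1}^i)_{i\le r}$ by applying the Gram–Schmidt procedure to $((I+a_nB_n)X_n^i)_{i\le r}$.

In cases (i) and (ii) of Theorem 1, let $\mathfrak g$ be the Lie algebra generated by $I$ and the values of $F$. In case (iii), let it be generated by $I$, $B$ and the commutators $[F(\theta_*,y),F(\theta_*,y')]$.

**Corollary 3.** *Suppose H1b and the assumptions of Theorem 1 hold, with $\mathcal E$ replaced by a suitable finite subset of $(0,\infty)$. If $\mathfrak g$ consists of all $(p,p)$ matrices, then $X_n^i\to\pm V_i$ a.s. for all $i\le r$ and every initial frame.*

## 3. Application to streaming PCA and related methods

Let $Z\in\mathbb R^p$ have covariance matrix $C$. Its PCA in a metric $M$ amounts to diagonalizing $B=DCD$, where $D=M^{1/2}$, so we take $Q=I$. At step $n$ we receive a fixed number $m$ of new independent copies $Z_{n1},\dots,Z_{nm}$ of $Z$. Put

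$$Y_n=\frac1m\sum_{j=1}^m(Z_{nj},Z_{nj}Z_{nj}^\top),$$

regarded as a point of the affine hull of its support. The empirical mean $\bar Z_n$ and covariance matrix $C_n$ of the first $n$ batches are functions of $\bar Y_n$.

(H8) $C$ is nonsingular and $B$ has distinct eigenvalues. The matrix $D=D(\theta_*)$ is estimated by $D_n=D(\bar Y_n)$, where $D(\cdot)$ is analytic on a connected open set $\Theta\ni\theta_*$ and has symmetric positive definite values.

As before, the update is skipped when the estimate of $D$ is undefined. In normed PCA, $D_n$ is the diagonal matrix of inverse empirical standard deviations, and $\Theta$ is the convex set on which the variances are positive.

Call $\widetilde Z=D(Z-E[Z])$ *split* if $\widetilde Z\in U\cup U^\perp$ a.s., for some subspace $U$ other than $\{0\}$ and $\mathbb R^p$.

### 3.1. Updating with a mini-batch

Let
$$B_n=D_{n-1}\Big(\frac1m\sum_{j=1}^m(Z_{nj}-\bar Z_{n-1})(Z_{nj}-\bar Z_{n-1})^\top\Big)D_{n-1}.$$

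**Corollary 4.** *Suppose H3a and H8 hold and $E\|Z\|^4<\infty$.*

(i) *Suppose $E[Z]$ and $D$ are known and used in place of their estimates. Then $X_n^i\to\pm V_i$ a.s., for all $i\le r$ and every initial frame, if and only if $\widetilde Z$ is not split.*

(ii) *Suppose the estimates are used, H3b holds and $\kappa$ lies outside a certain finite subset of $(0,\infty)$. Then $X_n^1\to\pm V_1$ a.s. for every initial vector, whether or not $\widetilde Z$ is split. If it is not split, then $X_n^i\to\pm V_i$ a.s. for all $i\le r$ and every initial frame.*

Estimating the mean can therefore remove a trap. Let $M=I$ and let $Z$ be uniform on the points $\pm c_iV_i$, where $c_1>\dots>c_p>0$. With the true mean, the process started at $V_2$ never moves. With the estimated mean, it converges to $\pm V_1$.

### 3.2. Updating with all past observations

Let $B_n=D_nC_nD_n$.

**Corollary 5.** *Suppose H3a' and H8 hold. If the metric is fixed, or if the PCA is normed and $p\ge3$, then $X_n^i\to\pm V_i$ a.s. for all $i\le r$ and every initial frame.*

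For these metrics, this removes the random start, the fourth moments and the summability conditions on the steps from [15, Corollary 4]. The restriction $p\ge3$ is needed, because $(1,\pm1)^\top$ are eigenvectors of every correlation matrix of order 2.

### 3.3. Related methods

Corollary 3 of [15] assumes that $Z$ is bounded and satisfies no quadratic relation, which rules out any binary component. Our corollaries allow binary, mixed and unbounded data. In generalized canonical correlation analysis, $D$ is block diagonal, and its blocks are the inverse square roots of diagonal blocks of $C$. This function is analytic on the convex set where those blocks are positive definite, so Corollary 4 covers that method too.

## 4. Conclusion

For the models of Theorem 1, a common invariant subspace is the only obstruction to convergence, apart from finitely many gains for steps of order $1/n$. For general adapted matrices, indirect excitation suffices, and the length of the chain fixes the admissible order of the mean bias.

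These results give no convergence rate. Theorem 1(iii) and Theorem 2 also require the regularity assumption H3b, which [15] does not make, and our applications use batches of constant size.

## 5. Proofs

The change of variable $x\mapsto Q^{1/2}x$ reduces everything to $Q=I$. Put $g_n=I+a_nB_n$ and $\Pi_{n,m}=g_{n-1}\cdots g_m$. Subspaces are said to converge when their orthogonal projections do. We write $\wedge^iA$ for the $i$-th exterior power of $A$, and $A^{(i)}$ for the derivative of $\wedge^i(I+tA)$ at $t=0$. The map $A\mapsto A^{(i)}$ preserves commutators and symmetry, and $\wedge^ie^{A}=e^{A^{(i)}}$.

We begin with two lemmas of a classical kind. The first is the averaging argument of Kushner and Clark [12]. The second is a Poincaré–Perron theorem; compare [13].

**Lemma 6.** *Suppose H5 holds, with either H3a, or H3a' and $N_n=0$. Then a.s.*
$$\sup\{\|\Pi_{n,m}-e^{(t_n-t_m)B}\|:0\le t_n-t_m\le2\}\longrightarrow0\quad(m\to\infty).\tag{4}$$

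*Proof.* By martingale convergence, $\sum a_nN_n$ and $\sum a_n(\|N_n\|-E[\|N_n\|\,|T_n])$ converge a.s. Hence, on the windows in (4), $S_n=\sum_{k=m}^{n-1}a_k(B_k-B)$ tends to 0 uniformly, while $\sum_{k=m}^{n-1}a_k\|B_k\|$ and $\|\Pi_{n,m}\|$ stay bounded. Summation by parts gives
$$\Pi_{n,m}-I-\sum_{k=m}^{n-1}a_kB\Pi_{k,m}=S_n\Pi_{n,m}-\sum_{k=m}^{n-1}a_kS_{k+1}B_k\Pi_{k,m}=o(1).$$
By the discrete Gronwall inequality, $\Pi_{n,m}=\prod_{k=m}^{n-1}(I+a_kB)+o(1)$. Since $a_k\to0$, (4) follows. □

**Lemma 7.** *Let $(g_n)$ be any deterministic sequence of invertible matrices satisfying (4), with $B$ symmetric and steps satisfying H3a'.*

(a) *For $x\ne0$ and $x_n=\Pi_{n,1}x$, the exponent $\lambda(x)=\lim t_n^{-1}\log\|x_n\|$ exists and is an eigenvalue of $B$. The vector $x_n/\|x_n\|$ approaches the corresponding eigenspace, and converges if the eigenvalue is simple.*

(b) *Let $W_{n+1}=g_nW_n$ be subspaces. Every limit point $W$ of $(W_n)$ is $B$-invariant. For $\mu$ outside the spectrum, let $U^-$ be the sum of the eigenspaces with eigenvalues below $\mu$. Then, with $\lambda(0)=-\infty$,*
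$$\dim(W\cap U^-)=\dim\{x\in W_1:\lambda(x)<\mu\}.$$

*Proof.* Let $n_k$ be the first $n$ with $t_n\ge k$. Then $A_k=\Pi_{n_{k+1},n_k}\to e^B$. Fix $\mu$ in a gap of the spectrum. Write $x=x^-+x^+$ along $U^-$ and its orthogonal complement, and put $\rho(x)=\|x^-\|/\|x^+\|$. There is $c<1$ such that, for each $R\ge1$,
$$\rho(A_kx)\le c\rho(x)+o(1)\quad\text{uniformly on }\{\rho\le R\}.$$
So there is $k(R)$ such that $A_k$ maps this cone into itself for $k\ge k(R)$, and $\rho\to0$ along any trajectory lying in the cone at such a time $n_k$.

Thus $\rho(x_{n_k})$ tends to 0 or to $\infty$, and by (4) so does $\rho(x_n)$. Applying this to every gap shows that $x_n/\|x_n\|$ approaches a single eigenspace, say that of $\lambda$. Then $\|x_{n_{k+1}}\|/\|x_{n_k}\|\to e^\lambda$, so $\lambda(x)=\lambda$. For a simple eigenvalue, convergence follows from $g_n\to I$. This proves (a).

Let $j=\dim W_1$. By (a) applied to $\wedge^jg_n$, the exterior product of a basis of $W$ is an eigenvector of $B^{(j)}$. Hence $e^{tB}W=W$ for all $t$. By (4), $W$ is then also a limit point of $(W_{n_k})$.

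Write $W_1=W'\oplus W''$, where $W'=\{x\in W_1:\lambda(x)<\mu\}$. For $k\ge k(R)$, the nonzero vectors of $\Pi_{n_k,1}W'$ have $\rho>R$. Therefore $\dim W'\le\dim(W\cap U^-)$. Each unit vector of $W''$ has $\rho(x_{n_k})<1$ for some $k\ge k(1)$, and this is an open condition. By compactness, $\Pi_{n_k,1}W''$ eventually lies in $\{\rho\le1\}$. Therefore $\dim W''\le j-\dim(W\cap U^-)$, which proves (b). □

Under H1a, put $H_n=\Pi_{n,1}\{x:\lambda(x)<\lambda_1\}$. This is a hyperplane that depends only on $(g_k)_{k\ge n}$, and $X_n\to\pm V_1$ exactly when $X_1\notin H_1$. An independent start drawn from a density misses $H_1$, which recovers the convergence in [15, Theorem 1(ii)]. Our task is to show that a prescribed start misses it.

**Proof of Theorem 1.** If the process can be trapped, we find trapped subspaces whose evolution does not depend on the order of the data. We then show that they have a limit point contained in $K$.

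*Step 1: reductions.* Translate the data so that $\theta_*=0$. By the law of large numbers, H5 holds with $R_n\to0$: take $N_n=B_n-F(\bar Y_{n-1},0)$ in cases (i) and (iii), and $N_n=0$ in case (ii).

If $X_1\in K$, the process stays in $K\subset V_1^\perp$. For the converse, let $P_*$ be the projection on $K^\perp$. Since $P_*F=P_*FP_*$, the vector $P_*\Pi_{n,1}X_1$ evolves by the model $P_*FP_*$ on $K^\perp$. This model satisfies the same assumptions, and its own subspace $K$ is zero. If the projected vector has exponent $\lambda_1$, so has the original one.

We may therefore suppose $K=\{0\}$. Assume, for a contradiction, that $P(X_1\in H_1)>0$.

*Step 2: a maximal trapped subspace.* In case (i), enlarge the filtration so that each $Y_n$ arrives with an independent copy $Y_n'$.

Let $j\ge1$ be the largest dimension, over all $m$, of a $T_m$-measurable subspace $W_m$ for which the event $A=\{W_m\subset H_m\}$ has positive probability. Fix such a subspace and extend it to all times by $W_{n+1}=g_nW_n$. Then $A=\{W_n\subset H_n\}$ for all $n$, and $P(A|T_n)\to1$ a.s. on $A$ by Lévy's zero-one law.

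In cases (ii) and (iii), define $\Gamma_n^l$ for $n\ge m$ as the set of tuples $(y_1,\dots,y_l)$ with the following property: when they are used as the data at times $n,\dots,n+l-1$, all $l!$ orderings take $W_n$ to the same subspace.

A permutation of $Y_n,\dots,Y_{n+l-1}$ preserves the conditional law of the data given $T_n$. It changes no $B_k$ with $k\ge n+l$, so it does not change $H_{n+l}$. Hence each of the $l!$ images of $W_n$ lies in $H_{n+l}$ with conditional probability $P(A|T_n)$. The sum of these images is $T_{n+l}$-measurable. By maximality of $j$, they coincide a.s. on the event that all lie in $H_{n+l}$. Thus
$$\nu^{\otimes l}(\Gamma_n^l)\ge1-l!\,(1-P(A|T_n))\longrightarrow1\quad\text{a.s. on }A.\tag{5}$$

In case (i), let $\Gamma_n^2$ instead be the set of pairs with $(I+a_nF(y))W_n=(I+a_nF(y'))W_n$. Exchanging $Y_n$ and $Y_n'$ gives (5) for $l=2$ in the same way.

Fix an outcome in $A$ for which the countably many almost sure statements of this proof hold. Let $W$ be the limit of a subsequence of $(W_n)$. By Lemma 7, $W$ is nonzero, $B$-invariant and contained in $V_1^\perp$. We use three facts repeatedly.

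- By (5), almost every tuple belongs to $\Gamma_n^l$ for infinitely many $n$ in the subsequence. Limits involving a tuple are taken along those $n$.
- By H4a, a function that is affine in each entry of a tuple and vanishes almost everywhere vanishes identically.
- If $A_nW_n'\subset W_n''$ and $W_n',W_n''\to W$, then every limit point of $(A_n)$ preserves $W$.

*Step 3: case (i).* For $(y,y')\in\Gamma_n^2$ we have $(F(y)-F(y'))W_n\subset(I+a_nF(y))W_n$. Hence $F(y)-F(y')$ preserves $W$ for almost all, and so for all, pairs $(y,y')$. Since $F(0)=B$ preserves $W$, we get $W\subset K$, a contradiction.

*Step 4: case (ii).* Let $q\ge1$ and take a tuple $(y_1^0,y_1^1,\dots,y_q^0,y_q^1)\in\Gamma_n^{2q}$. Each factor depends only on the set of entries used so far. Two orderings that differ by an adjacent transposition therefore differ in at most one factor. They share their initial and final subspaces, and the factors are invertible for large $n$, so they share all intermediate subspaces. Adjacent transpositions generate all permutations, so the same holds for any two orderings.

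Let $W_n'$ and $W_n''$ be the common subspaces after $q-1$ and $q$ steps. Both tend to $W$. With $n'=n+q-1$, we have for every $s\in\{0,1\}^q$
$$\big(I+a_{n'}F(\theta(s))\big)W_n'=W_n'',\qquad \theta(s)=\frac{(n-1)\bar Y_{n-1}+\sum_iy_i^{s_i}}{n'}.$$
Let $\delta_i$ denote the value at $s_i=1$ minus the value at $s_i=0$, and put $h_i=y_i^1-y_i^0$. The matrix $(n')^q\delta_1\cdots\delta_qF(\theta(s))$ maps $W_n'$ into $W_n''$ and converges to the derivative $\partial^qF(0)(h_1,\dots,h_q)$. So $F(0)$ and all derivatives of $F$ at 0 preserve $W$. By analyticity and connectedness of $\Theta$, we get $W\subset K$, a contradiction.

*Step 5: rescaling in case (iii).* By H1b and Lemma 7(b), the whole sequence $W_n$ converges to $W$. This subspace is spanned by some of $V_2,\dots,V_p$, and is determined by the exponents of the vectors of $W_1$.

Write matrices in blocks along $W\oplus W^\perp$, so that the block 21 maps $W$ to $W^\perp$. Since $K=\{0\}$, the block $F_{21}$ is not identically zero. Expand it near $\theta=0$ as
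$$F_{21}(\theta,y)=f_k(\theta,y)+f_{k+1}(\theta,y)+\cdots,\qquad f_k\not\equiv0,$$
where $f_i$ is homogeneous of degree $i$ in $\theta$.

Put $\tau_n=na_n$. Assumption H3b gives $1/\tau_n\to\kappa$ and $a_{n+1}/a_n=1-\kappa a_n+o(a_n)$. Hence $\tau_{n+1}/\tau_n=1+o(a_n)$ and $\log\tau_n=o(t_n)$. Since $\sum a_nY_n$ converges a.s., Kronecker's lemma gives $\tau_n\bar Y_{n-1}\to0$. Define
$$J_n=\operatorname{diag}(I,\tau_n^kI),\qquad F_n(\eta,y)=J_nF(\eta/\tau_n,y)J_n^{-1}.$$
Each block of $F_n$ is an analytic function of $(1/\tau_n,\eta)$ near $(\kappa,0)$. So $F_n$ converges near $\eta=0$, with all derivatives, to a function $\hat F$ that is affine in $y$ and satisfies
$$\hat F(0,0)=B,\qquad \hat F_{21}(\eta,y)=f_k(\eta,y)+\kappa f_{k+1}(\eta,y)+O(\|\eta\|^{k+2}).\tag{6}$$

For each of the finitely many possible $W$, the matrices
$$J_{n+1}g_nJ_n^{-1}=(I+o(a_n))\big(I+a_nF_n(\tau_n\bar Y_{n-1},Y_n)\big)$$
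have the form $I+a_n\hat B_n$, where $(\hat B_n)$ satisfies H5 with the same $B$. Multiplying a trajectory by $J_n$ does not change its exponent. Lemmas 6 and 7(b) therefore give $J_nW_n\to W$.

*Step 6: comparison of orderings.* Fix $0\le q\le k$ and a tuple $(y_1^0,y_1^1,\dots,y_q^0,y_q^1,y,y')\in\Gamma_n^{2q+2}$. For $s\in\{0,1\}^q$, consider the ordering
$$y_1^{s_1},\dots,y_q^{s_q},\quad y,y',\quad y_1^{1-s_1},\dots,y_q^{1-s_q},$$
and the same ordering with $y,y'$ exchanged. Conjugate all factors by the single matrix $J_n$. Write $a=a_n$, and let $\eta$ denote $\tau_n$ times the running mean. An observation $v$ at time $n+i$ contributes the factor $I+a_{n+i}F_n(\eta,v)$, and it moves $\eta$ by
$$\frac{\tau_nv-\eta}{n+i}=a\,(v-\kappa\eta+o(1)).$$

The product of the two middle factors in the order $y,y'$, minus their product in the order $y',y$, can be written $a^2G_n(\eta)$, where $\eta$ is the value just before them. Since $a_{n+q}-a_{n+q+1}=a^2(\kappa+o(1))$, Taylor's formula shows that $G_n$ converges near 0, with all derivatives, to
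$$\begin{aligned}G(\eta;y,y')={}&\kappa\big(\hat F(\eta,y)-\hat F(\eta,y')\big)+[\hat F(\eta,y'),\hat F(\eta,y)]\\&+\partial\hat F(\eta,y')(y-\kappa\eta)-\partial\hat F(\eta,y)(y'-\kappa\eta).\end{aligned}\tag{7}$$
Here $\partial$ is the derivative in the first variable.

Let $\Phi(s)$ and $\Psi(s)$ be the products of the first $q$ and the last $q$ factors. Neither depends on the order of $y,y'$. Let $\eta(s)$ be the value of $\eta$ after $q$ steps, and set
$$\Delta_n=a^{-q}\,\delta_1\cdots\delta_q\big(\Psi(s)\,G_n(\eta(s))\,\Phi(s)\big).$$
This is a linear combination of products for orderings of one tuple. It therefore maps $J_nW_n$ into their common image, and both subspaces tend to $W$.

For $S\subset\{1,\dots,q\}$ put $\delta_S=\prod_{i\in S}\delta_i$. We claim that every factor $\varphi$ of $\Phi$ or $\Psi$ satisfies
$$\delta_S\varphi=O(a^{|S|}),\qquad(\delta_S\varphi)_{21}=o(a^{|S|}).\tag{8}$$
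For empty $S$ this holds because $\varphi\to I$. Otherwise, note that the observation in $\varphi$ depends on only one $s_i$, while its argument $\eta$ tends to 0 and is affine in $s$ with slopes $O(a)$. So $|S|-1$ of the differences act through $\eta$ alone. Together with the step size, they produce $O(a^{|S|})$ times a derivative of $F_n$ of order $|S|-1<k$. By (6), the block 21 of that derivative tends to 0. The remaining difference removes any constant term and at most doubles these bounds. This proves (8).

The discrete Leibniz rule writes $\delta_S(AA')$ as $\sum_{S'\subset S}\delta_{S'}A\,\delta_{S\setminus S'}A'$, with the factors evaluated at suitable vertices. Also $(AA')_{21}=A_{21}A'_{11}+A_{22}A'_{21}$. Hence (8) holds for $\Phi$ and $\Psi$ themselves. Moreover,
$$a^{-|S|}\delta_SG_n(\eta(s))\to\partial^{|S|}G(0;y,y')(h_i,\ i\in S),\qquad h_i=y_i^1-y_i^0.$$

We now show, by induction on $q\le k$, that $\partial^qG_{21}(0;y,y')=0$ for all $y,y'$. Suppose this holds at all lower orders. By the Leibniz rule, $\Delta_n$ is bounded. The only term whose block 21 may fail to vanish in the limit is the one in which every difference falls on $G_n$. Thus
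$$(\Delta_n)_{21}\to\partial^qG_{21}(0;y,y')(h_1,\dots,h_q).$$
Limit points of $\Delta_n$ preserve $W$, so this limit is zero for almost every tuple. It is affine in each entry, so it is zero for every tuple.

*Step 7: conclusion in case (iii).* We have shown that $G_{21}(\eta;y,0)=O(\|\eta\|^{k+1})$. Insert (6) in (7), with $y'=0$.

If $k\ge1$, the terms of degree $k-1$ give $\partial f_k(\eta,0)y=0$ for all $y$, so $f_k(\eta,0)=0$. If $k=0$, the same identity holds because $B_{21}=0$. The terms of degree $k$ then give, by Euler's identity for homogeneous functions,
$$B_{22}f_k(\eta,y)-f_k(\eta,y)B_{11}+\kappa\big((k+1)f_k(\eta,y)+\partial f_{k+1}(\eta,0)y\big)=0\quad\text{for all }\eta,y.\tag{9}$$
The matrices $B_{11}$ and $B_{22}$ have disjoint spectra, so $B_{22}f_k-f_kB_{11}\not\equiv0$. For a given $W$, (9) therefore has at most one solution $\kappa$, and it is not zero. Let $\mathcal E$ be the set of positive solutions as $W$ ranges over its fewer than $2^{p-1}$ possible values. For $\kappa\notin\mathcal E$ we have a contradiction. □

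**Proof of Theorem 2, first part.** We rescale the spaces $U_k$ so that all links of the chain act on the same time scale. We then show that the rescaled direction spends almost all its time near $\pm V_1$.

*Step 1: rescaling.* Choose $\varepsilon>0$ with $\frac52\varepsilon^2b^2<\lambda_1-\lambda_2$. Put
$$S_n=\sum_k(\sqrt{a_n}/\varepsilon)^kP_k,\qquad y_n=S_n\Pi_{n,1}X_1,\qquad u_n=y_n/\|y_n\|.$$
Then $y_{n+1}=\hat g_ny_n$ with $\hat g_n=S_{n+1}g_nS_n^{-1}$. By H3b and H6a,
$$\hat g_n=I+a_n\Lambda+\sqrt{a_n}\,M_n+R_n',\qquad \Lambda=B-\frac\kappa2\sum_kkP_k,$$
where
$$M_n=\sqrt{a_n}\,S_{n+1}N_nS_n^{-1}=\varepsilon\sum_{k\ge1}P_{k-1}N_nP_k+O(\sqrt{a_n}),\qquad \|R_n'\|\le o(a_n)+O(a_n^{1-d/2}\|R_n\|).$$

Let $\mu_n$ be the conditional law of $M_n$ given $T_n$. These laws are centered and carried by a fixed ball. Under any weak limit point $\mu$, the random matrix $M$ satisfies $M=\sum_{k\ge1}P_{k-1}MP_k$ and $\|M\|\le\varepsilon b$. In particular $MV_1=0$. By H6b, $E_\mu\|Mx\|^2>0$ for $x\in U_k\setminus L_k$.

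*Step 2: an occupation measure.* Let $f$ be smooth on $\mathbb R^p\setminus\{0\}$, with $f(ty)=f(y)+c\log t$ for all $t>0$ and some constant $c$. Define
$$\mathcal Lf(u,\mu)=\partial f(u)\Lambda u+\tfrac12E_\mu\,\partial^2f(u)(Mu,Mu).$$
For large $n$,
$$f(y_{n+1})-f(y_n)=a_n\mathcal Lf(u_n,\mu_n)+\zeta_n+O(a_n^{3/2}+\|R_n'\|),\tag{10}$$
where $\zeta_n=O(\sqrt{a_n})$ is a martingale difference. If $\|R_n'\|\le\frac14$, this is Taylor's formula. Otherwise, use $\det\hat g_n\to1$ and $\|\hat g_n^{-1}\|\le\|\hat g_n\|^{p-1}/|\det\hat g_n|$. They show that the left side is $O(\log(2+\|R_n'\|))=O(\|R_n'\|)$, so (10) again holds.

Since $\sum a_n/t_{n+1}^2<\infty$, we have $\sum_{k<n}\zeta_k=o(t_n)$ a.s. We need this only for the linear span of countably many functions $f$, so we may fix an outcome. By H7 and compactness, there is a subsequence along which $\sum_{k<n}\|R_k'\|=o(t_n)$ and the measures $t_n^{-1}\sum_{k<n}a_k\delta_{(u_k,\mu_k)}$ converge to a probability $\pi$. Along it,
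$$t_n^{-1}f(y_n)\to\int\mathcal Lf\,d\pi.\tag{11}$$
When $c=0$, $f$ is bounded, so $\int\mathcal Lf\,d\pi=0$. Also, for $\pi$-almost every $(u,\mu)$, the law $\mu$ is a limit point of $(\mu_n)$.

*Step 3: $\pi$-almost everywhere, $u=\pm V_1$ or $u\perp V_1$.* Write $y=vV_1+z$ with $z\perp V_1$, and let $f_\sigma(y)=\frac12\log(\sigma^2v^2+\|z\|^2)$. Since $My=Mz$ and $\Lambda$ commutes with $P_0$, the functions $\mathcal Lf_\sigma$ are bounded uniformly in $0<\sigma\le1$. They equal $\lambda_1$ where $z=0$, and they tend to $\mathcal Lf_0$ elsewhere as $\sigma\to0$. Apply (11) to $f_1-f_{1/j}$ and let $j\to\infty$. This gives
$$\int_{\{z\ne0\}}(\mathcal Lf_1-\mathcal Lf_0)\,d\pi=0.$$

The integrand is invariant under scaling of $y$, so take $\|z\|=1$. Write $Mz=\alpha V_1+w$ with $w\perp V_1$, and put $\beta=\langle z,w\rangle$ and $\gamma=\lambda_1-\langle z,\Lambda z\rangle\ge\lambda_1-\lambda_2$. Direct computation gives
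$$\begin{aligned}(1+v^2)(\mathcal Lf_1-\mathcal Lf_0)&=\gamma v^2+E_\mu\Big[\frac{\alpha^2-v^2\|w\|^2}2+(1+v^2)\beta^2-\frac{(v\alpha+\beta)^2}{1+v^2}\Big]\\&\ge\gamma v^2+E_\mu\Big[\frac{\alpha^2-v^2\|w\|^2}2-v^2\alpha^2-2v\alpha\beta\Big]\\&\ge v^2\Big(\gamma-E_\mu\big[\tfrac12\|w\|^2+\alpha^2+2\beta^2\big]\Big)\ \ge\ v^2\big(\gamma-\tfrac52\varepsilon^2b^2\big),\end{aligned}$$
where we used $2v\alpha\beta\le\alpha^2/2+2v^2\beta^2$. The last bracket is positive. Hence $v=0$ almost everywhere on $\{z\ne0\}$.

*Step 4: $\pi$ gives no mass to $\{u\perp V_1\}$.* Let $\pi'$ be the restriction of $\pi$ to this set, and suppose $\pi'\ne0$. When $c=0$, $\mathcal Lf$ vanishes at $\pm V_1$, so $\int\mathcal Lf\,d\pi'=0$.

Let $W\subset V_1^\perp$ be the span of the support of the first marginal of $\pi'$, and let $\ell$ be a linear form vanishing on $W$. The choice $f=\ell(y)^2/\|y\|^2$ gives $E_\mu\ell(Mu)^2=0$ almost everywhere for $\pi'$. The choice $f=\ell(y)\ell(\Lambda y)/\|y\|^2$ then gives $\ell(\Lambda u)^2=0$ almost everywhere. So $W$ is $\Lambda$-invariant, and $Mu\in W$ holds $\mu$-a.s. for $\pi'$-almost every $(u,\mu)$.

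Let $k\ge1$ be the least index with $P_kW\ne\{0\}$. Then $MP_ku=P_{k-1}Mu=0$, so $P_ku\in L_k$ almost everywhere. Hence $P_kW\subset L_k$. But $P_kW$ is a nonzero $\Lambda$-invariant subspace of $U_k$, on which $\Lambda-B$ is scalar. It thus contains an eigenvector of $B$, contrary to H6b.

Suppose instead that $d=1$, $R_n=E[B_n|T_n]-B$ and (2) holds, and work on the event $\{X_n\not\to\pm V_1\}$. There $P_1X_n-X_n\to0$, and $P_1u_n$ is proportional to $P_1X_n$. By H5, the indices where $\|R_n\|$ exceeds a given positive number have vanishing weight in the occupation measures. So (2) gives $E_\mu\|Mu\|^2>0$ almost everywhere for $\pi'$. This contradicts $Mu\in W\cap U_0=\{0\}$.

*Step 5: conclusion.* The measure $\pi$ is carried by $\{u=\pm V_1\}$. By (11) for $f_1$, $t_n^{-1}\log\|y_n\|\to\lambda_1$ along the subsequence. Since $\|y_n\|\le\|\Pi_{n,1}X_1\|$ for large $n$, we get $\lambda(X_1)=\lambda_1$, and Lemma 7(a) completes the proof. □

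**Proof of Theorem 2, second part.** Let $e_0,\dots,e_d$ be the canonical basis of $\mathbb R^{d+1}$ and let $\xi_n$ be independent uniform signs. Choose $\gamma>d\kappa/2$ with $\gamma a_n\ne1$ for all $n$. Put $x_n^d=1$ and, for $k<d$,
$$x_1^k=0,\qquad x_{n+1}^k=(1-\gamma a_n)x_n^k+a_n\xi_nx_n^{k+1}.$$
Define
$$B=\operatorname{diag}(1,-\gamma,\dots,-\gamma,0),\qquad N_n=\xi_n\sum_{k=1}^de_{k-1}e_k^\top,\qquad R_n=-(1+\gamma)x_n^0\,e_0e_d^\top.$$
Then $x_{n+1}=(I+a_nB_n)x_n$. Assumptions H1a, H2 and H6a,b hold, with $U_k=\mathbb Re_k$ and $L_k=\{0\}$.

By downward induction on $k$, the $x_n^k$ are bounded by a constant. Hence, for $k<d$ and large $n$,
$$E[(x_{n+1}^k)^2|T_n]\le(1-\gamma a_n)(x_n^k)^2+O(a_n^2).$$
By the Robbins–Siegmund theorem [20], $(x_n^k)^2$ converges and $\sum a_n(x_n^k)^2<\infty$ a.s., so $x_n^k\to0$. Thus H5 holds and $X_n\to e_d$, although $V_1=e_0$.

Finally, $v_n^k=E[(x_n^k)^2]/a_n^{d-k}$ satisfies
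$$v_{n+1}^k=\big(1-(2\gamma-(d-k)\kappa+o(1))a_n\big)v_n^k+(1+o(1))a_nv_n^{k+1}.$$
By downward induction each $(v_n^k)$ is bounded. For $k=0$ this gives $E\|R_n\|=O(a_n^{d/2})$. □

**Remark.** We justify the statement that follows Theorem 2. Let $K_0=V_1^\perp$, and let $K_k$ be the largest $B$-invariant subspace of $\{x\in K_{k-1}:\mathcal Dx\subset K_{k-1}\}$. If $K_k=K_{k-1}$, this subspace is invariant under $B$ and $\mathcal D$, hence zero. So $K_d=\{0\}$ for some $d\le p-1$. Take $U_k=K_{k-1}\cap K_k^\perp$ and $L_k=\{x\in U_k:\mathcal Dx\subset K_{k-1}\}$. For $k\ge2$ we have $\mathcal DU_k\subset K_{k-2}$, which gives H6a. For $x\in U_k\setminus L_k$ we have $P_{k-1}\mathcal Dx\ne\{0\}$, and an eigenvector in $L_k$ would belong to $K_k$. This gives H6b.

**Proof of Corollary 3.** Fix $i\le r$; the case $i=p$ of what follows is trivial. The matrices $\wedge^ig_n$ satisfy (4) with $B^{(i)}$, whose largest eigenvalue is simple, with eigenvector $V_1\wedge\dots\wedge V_i$.

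Suppose that, with positive probability, $X_n^1\wedge\dots\wedge X_n^i$ does not converge to this vector up to sign. Step 2 of the proof of Theorem 1 applies to $\wedge^ig_n$ and gives a proper nonzero subspace $W$ of $\wedge^i\mathbb R^p$. The set $\mathfrak s=\{A:A^{(i)}W\subset W\}$ is a Lie algebra containing $I$ and $B$. It does not contain all matrices, since $\wedge^i\mathbb R^p$ is an irreducible representation of $\mathfrak{gl}_p$.

We have $\wedge^i(I+aF)=I+aF_a$, where $F_a\to F^{(i)}$ with all derivatives as $a\to0$. In cases (i) and (ii), Steps 3 and 4 therefore show that $\mathfrak s$ contains all values of $F$. So $\mathfrak g\subset\mathfrak s$, a contradiction.

In case (iii), use the expansion (7) with $q=0$ and $J_n=I$, so that $\hat F(\eta,y)=F(\kappa\eta,y)$. The two orderings of $(y,y')$ give products that tend to $I$ and differ by $a_n^2(G_\kappa+o(1))$, where
$$G_\kappa=[F(0,y'),F(0,y)]+\kappa\big(F(0,y)-F(0,y')+\partial F(0,y')y-\partial F(0,y)y'\big).$$
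Their exterior powers differ by $a_n^2(G_\kappa^{(i)}+o(1))$, so $G_\kappa\in\mathfrak s$ for all $y,y'$. By hypothesis, some $p^2$ iterated brackets of $I$, $B$ and the matrices $G_0$ form a basis. With $G_\kappa$ in place of $G_0$, their determinant is a polynomial in $\kappa$ that does not vanish at 0. Outside its finitely many roots we again have a contradiction.

So for each $i\le r$, the projection on the span of $X_n^1,\dots,X_n^i$ converges to the projection on the span of $V_1,\dots,V_i$. Taking differences gives $X_n^i(X_n^i)^\top\to V_iV_i^\top$. Since $g_n\to I$, we have $X_{n+1}^i-X_n^i\to0$, and thus $X_n^i\to\pm V_i$. □

**Proof of Corollary 4.** Write $\theta=(\mu,\Sigma)$ and $y=(z,\Xi)$. The model is
$$F(\theta,y)=D(\theta)\big(\Xi-z\mu^\top-\mu z^\top+\mu\mu^\top\big)D(\theta),$$
with $\theta$ frozen at $\theta_*$ in part (i). Each $B_n$ is positive semidefinite, so H2 holds. Since $C$ is nonsingular, the affine map $\theta\mapsto\mu$ is onto $\mathbb R^p$.

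*Step 1: $\widetilde Z$ is not split.* Put $z\wedge w=zw^\top-wz^\top$. For $z,w$ in the support of $\widetilde Z$, the algebra $\mathfrak g$ contains $[zz^\top,ww^\top]=\langle z,w\rangle\,z\wedge w$.

Let $U$ be maximal among the subspaces spanned by support points such that $u\wedge u'\in\mathfrak g$ for all $u,u'\in U$. Lines qualify, so $U\neq\{0\}$. If $U\ne\mathbb R^p$, there are support points $w\notin U\cup U^\perp$ and $z\in U$ with $\langle z,w\rangle\ne0$. Let $w'$ be the projection of $w$ on $U^\perp$. Then $z\wedge w'\in\mathfrak g$. For every skew-symmetric $A$ with range in $U$, we also have $[A,z\wedge w']=(Az)\wedge w'\in\mathfrak g$. The vectors $z$ and $Az$ span $U$, so $U+\mathbb Rw$ qualifies, contrary to maximality.

Hence $\mathfrak g$ contains every $V_i\wedge V_j$, and also
$$[B,V_i\wedge V_j]=(\lambda_i-\lambda_j)(V_iV_j^\top+V_jV_i^\top).$$
It therefore contains $V_iV_j^\top$ for $i\ne j$. With $I$, these generate all matrices, and Corollary 3 applies in both parts.

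*Step 2: necessity in (i).* If $\widetilde Z$ is split, then $U$ and $U^\perp$ are invariant under $B$ and all the $B_n$. One of them contains $V_1$, and a process started in the other stays there.

*Step 3: the first vector in (ii).* By Theorem 1, it suffices to show that $K=\{0\}$. Suppose not. For $z$ in the support of $Z$, put $v(\theta)=D(\theta)(z-\mu)$. The matrix $vv^\top$ is a value of $F$, so $v(\theta)\in K\cup K^\perp$ for all $\theta\in\Theta$. By analyticity, $v$ takes all its values in $K$ or all its values in $K^\perp$. This divides the support into two classes.

The contributions of the two classes to $E[\widetilde Z]=0$ lie in $K$ and in $K^\perp$, so both vanish. Both classes have positive probability, because $C$ is nonsingular. Hence $E[Z]$ lies in the affine hull of each class. It follows that $D(\theta)(E[Z]-\mu)\in K\cap K^\perp=\{0\}$ on $\Theta$. Thus $\mu$ is constant on an open set, a contradiction. □

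**Proof of Corollary 5.** This is case (ii) of Theorem 1, with $F(\theta)=D(\theta)(\Sigma-\mu\mu^\top)D(\theta)$. Assumption H2 holds as before, and we check the hypothesis of Corollary 3. Choose affine coordinates for $\theta$ that include $\mu_1,\dots,\mu_p$.

For a fixed metric, the second derivatives of $F$ are the matrices $-D(hh'^\top+h'h^\top)D$ with $h,h'\in\mathbb R^p$. The values of $F$ thus span the symmetric matrices, which generate all matrices.

For normed PCA, $F_{ij}=c_{ij}/\sqrt{c_{ii}c_{jj}}$, where $c_{ij}$ is a polynomial of degree two with leading form $-\mu_i\mu_j$. The $c_{ii}$ are pairwise coprime, because their leading forms are. They are also square-free: otherwise $c_{ii}$ would be minus the square of an affine function, whereas $c_{ii}(\theta_*)>0$. So no nonempty product of distinct $c_{ii}$ is a square in the field of rational functions.

By the standard theorem on multiquadratic extensions, the $2^p$ products $\prod_{i\in S}\sqrt{c_{ii}}$ are then linearly independent over that field. Since $c_{ij}\not\equiv0$, the functions $1$ and $F_{ij}$, $i<j$, are linearly independent over $\mathbb R$. The span of the values of $F$ therefore contains every $e_{ij}+e_{ji}$ with $i\ne j$, where the $e_{ij}$ are the matrix units. As $p\ge3$, we can choose $k\ne i,j$, and
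$$[e_{ik}+e_{ki},\,e_{kj}+e_{jk}]=e_{ij}-e_{ji}.$$
So $\mathfrak g$ contains $I$ and all $e_{ij}$ with $i\ne j$, and hence all matrices. □
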